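\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\opt}{\mathrm{opt}}

\title{Beating Posterior Sampling with Posterior Samples:\\
A Bias--Variance Theory of the Distortion-Perception Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A restoration method whose outputs are distributed like true signals generally pays for this in distortion. The standard such method, posterior sampling, pays exactly twice the minimum mean squared error (MMSE), or 3\,dB. The smallest possible price is a squared Wasserstein distance, which is hard to evaluate in high dimension. This leaves a basic question: \emph{when can posterior sampling be beaten, and how?} We answer it for inverse problems with Gaussian noise, for every prior, forward operator and squared feature distance. Split the MMSE into bias and variance, and let $v$ be the share of the variance, averaged over a range of noise levels. Two calls to a posterior sampler keep perfect perceptual quality and save at least a fraction $v^2/(8\ln(8/v))$ of the MMSE on average, without knowing the distortion measure. Conversely, an estimator that is competitive for all such distortions saves at most $2\sqrt{3v}$. In denoising, no estimator with perfect perceptual quality saves more than $2\sqrt v$. Both exponents are sharp, and no constant depends on the dimension. Finally, when the optimal denoiser is close to an adaptive Wiener filter, the entire distortion-perception function is determined by an arcsine average of the MMSE curve.
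\end{abstract}

\section{Introduction}

Modern image restoration aims at outputs that are both accurate and realistic. Blau and Michaeli \cite{BM} showed that these goals conflict. They also showed that a sample from the posterior has exactly the distribution of the signal, and twice the MMSE. Posterior sampling has since become the usual target of generative solvers for inverse problems \cite{survey}.

Freirich, Michaeli and Meir \cite{FMM} determined the optimal tradeoff for the squared error. At perfect perceptual quality, the least distortion exceeds the MMSE by the squared Wasserstein distance between the laws of the signal and of its posterior mean. They asked when posterior sampling attains this optimum, gave a sufficient condition, and argued that it should often fail. They also pointed to other distortion measures as the next step. Their formula does not tell us how much of the 3\,dB can be recovered for a given non-Gaussian source, and their optimal estimator requires solving a high-dimensional transport problem.

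Our main contributions are as follows. \emph{(i)} We show that the possible gain over posterior sampling is governed by the \emph{variance} of the MMSE estimator, that is, by how much its output changes when the noise is redrawn. The upper and lower bounds are dimension-free and have sharp exponents (Theorem~\ref{thm:main}). \emph{(ii)} We obtain the gain from two calls to a posterior sampler, for every prior and forward operator, and for all squared feature distances at once (Theorem~\ref{thm:two}). More calls can recover the full 3\,dB (Theorem~\ref{thm:many}). \emph{(iii)} For denoising, we express the distortion-perception function through the MMSE curve for a broad non-Gaussian class (Theorem~\ref{thm:arc}), and bound it from below for every source whose MMSE grows subquadratically (Theorem~\ref{thm:slope}). Proofs are in Appendix~\ref{app:proofs}.

The closest earlier guarantees concern denoising with the probability flow of a diffusion model. Theis et al.\ \cite{Theis} proved that the flow gains 3\,dB for a fixed smooth density as the noise vanishes. They also proved it optimal for smooth sources with independent components, up to a rotation. Zilberstein et al.\ \cite{Zil} trace the optimal curve with flow maps for isotropic Gaussian sources. Beyler and Bach \cite{BB} bound the Wasserstein error of one-step denoisers under regularity or subspace assumptions. For general degradations, Ohayon et al.\ \cite{PMRF} train a rectified flow from the posterior mean to the signal, and Wang et al.\ \cite{Wang} traverse a conditional version of the tradeoff. Finite channels are treated in \cite{FWM}. We know of no earlier dimension-free lower bound on the gain for general priors, even for denoising under the squared error.

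The elementary move in our estimators is borrowed from generative modeling. In denoising it is the DDIM update \cite{DDIM} with a posterior sample in place of the posterior mean, which De Bortoli et al.\ \cite{DDM} use to accelerate sampling. We apply it in the measurement space of an arbitrary inverse problem. Our contribution is the analysis of its distortion and the converse bounds.

\section{Problem setting and preliminaries}

\subsection{Distortion at perfect perceptual quality}

Let $X\sim p_X$ be a random vector in $\R^n$, and let $F:\R^n\to\R^m$ be any Borel map. At noise level $\sigma>0$ we observe
\[
Y_\sigma=F(X)+\sigma Z,\qquad Z\sim\mathcal N(0,I_m)\ \text{independent of }X.
\]
For random vectors in a Hilbert space we write $\ip{U}{U'}=\EE[U\cdot U']$ and $\|U\|^2=\EE|U|^2$.

A \emph{feature map} is a Borel map $\phi$ from $\R^n$ to a separable Hilbert space, with $\|\phi(X)\|<\infty$. It defines the distortion $|\phi(x)-\phi(\hat x)|^2$. Examples are the squared error, LPIPS \cite{LPIPS} and the $\ell_1$ distance. Put
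\[
m_\sigma(y)=\EE[\phi(X)\mid Y_\sigma=y],\qquad D^*(\sigma)=\|\phi(X)-m_\sigma(Y_\sigma)\|^2 .
\]

An estimator $\hat X$ is independent of $X$ given $Y_\sigma$. It has \emph{perfect perceptual quality} if $\hat X\sim p_X$. By orthogonality, its distortion is
\begin{equation}\label{eq:orth}
\|\phi(X)-\phi(\hat X)\|^2=D^*(\sigma)+\|\phi(\hat X)-m_\sigma(Y_\sigma)\|^2 .
\end{equation}
Posterior sampling has distortion $2D^*(\sigma)$ for every $\phi$. We therefore define the \emph{gain} of $\hat X$ as
\[
\Gamma(\sigma)=2D^*(\sigma)-\|\phi(X)-\phi(\hat X)\|^2 .
\]

An estimator may gain in one distortion by being very poor in another. We call $\hat X$ \emph{competitive} if it has perfect perceptual quality and, for \emph{every} feature map, its distortion is at most three times the MMSE of that feature map.

The \emph{denoising setting} is the case $F(x)=\phi(x)=x$. There we write $X^*=m_\sigma(Y_\sigma)$ and $P^*=W_2(p_X,p_{X^*})$. The distortion-perception (DP) function $D_\sigma(P)$ is the least distortion subject to $W_2(p_X,p_{\hat X})\le P$. By \cite[Theorem 1]{FMM},
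\begin{equation}\label{eq:DP}
D_\sigma(P)=D^*(\sigma)+\big[(P^*-P)_+\big]^2 .
\end{equation}

\subsection{Bias and variance}

Let $K_\sigma(x)=\EE\,m_\sigma(F(x)+\sigma Z)$ be the average output of the MMSE estimator on the signal $x$. Then $D^*=B+V$, where
\[
B(\sigma)=\|\phi(X)-K_\sigma(X)\|^2,\qquad V(\sigma)=\|m_\sigma(Y_\sigma)-K_\sigma(X)\|^2 .
\]
The variance $V$ is easy to measure. It is half the mean squared distance between the MMSE estimates from two independent noisy measurements of the same signal.

Fix $\sigma_0$ with $D^*(\sigma_0)>0$. A bar denotes the logarithmic average over $[\sigma_0/e,\sigma_0]$, so that $\bar f=\int_{\sigma_0/e}^{\sigma_0}f(\sigma)\,d\sigma/\sigma$. The \emph{variance share} is
\[
v=\bar V/D^*(\sigma_0)\in[0,1].
\]

\section{Main results}

\subsection{The gain over posterior sampling}

Let $g$ be the supremum of $\bar\Gamma/D^*(\sigma_0)$ over measurable families of competitive estimators, one for each noise level. In the denoising setting, let $g_\opt$ be the same ratio for the unrestricted optimum, whose gain is $2D^*(\sigma)-D_\sigma(0)$.

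\begin{thm}[The bias--variance criterion]\label{thm:main}
For every prior, forward operator and feature map,
\begin{equation}\label{eq:main}
\frac{v^2}{8\ln(8/v)}\ \le\ g\ \le\ 2\sqrt{3v},
\end{equation}
where the left side is $0$ if $v=0$. In the denoising setting, moreover, $g\le g_\opt\le2\sqrt v$. The exponents $2$ and $1/2$ cannot be improved, for either $g$ or $g_\opt$, even for scalar denoising.
\end{thm}

Thus, along any sequence of problems of any dimensions, $g\to0$ if and only if $v\to0$. \emph{Posterior sampling is nearly optimal exactly when the variance of the MMSE estimator is negligible.} In denoising this holds against all estimators with perfect perceptual quality.

\paragraph{A fixed noise level}
The upper bounds hold without averaging. Every competitive estimator has $\Gamma\le2\sqrt{3VD^*}$, and in denoising $2D^*-D_\sigma(0)\le2\sqrt{VD^*}$. The lower bound needs either averaging or some regularity of the MMSE curve. At a sharp threshold of that curve, half of the MMSE can be variance while the relative gain tends to zero (Section~\ref{sec:examples}). Theorem~\ref{thm:two}(b) covers a fixed noise level at which the curve has bounded slope.

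\paragraph{The role of the noise}
The bound $\Gamma\le2\sqrt{3VD^*}$ holds for any degradation, by the same proof. For a noiseless one, $V=0$, and no competitive estimator gains anything. This agrees with the theorem of Ohayon et al.\ \cite{Oh} that posterior sampling is then the only consistent estimator with perfect perceptual quality. The lower bound does not extend to arbitrary noise. If a uniform sign is erased with probability $p$, then $D^*=p$ and $V=p(1-p)$, yet every sign-valued estimator has squared error at least $2p$.

\subsection{Estimators built from posterior samples}\label{sec:est}

Given $Y_\sigma=y$ and a level $0<\tau\le\sigma$, the \emph{two-sample estimator} proceeds as follows.
\begin{enumerate}
\item Draw $X'$ from the posterior of $X$ given $Y_\sigma=y$.
\item Shrink the residual, setting $Y'=F(X')+\frac\tau\sigma\big(y-F(X')\big)$.
\item Output a draw $\hat X$ from the posterior of $X$ given $Y_\tau=Y'$.
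\end{enumerate}
The synthetic measurement $Y'$ has exactly the law of $Y_\tau$, so $\hat X\sim p_X$. The procedure makes no use of $\phi$. Our guarantees come from choosing $\tau$ at random.

Let $h$ be the reciprocal of a positive integer, and divide $[\ln\sigma_0-1,\ln\sigma_0]$ into cells of length $h$. The \emph{$h$-randomized estimator} draws $\eta\in[h^2/2,h]$ with density $1/(\eta\ln(2/h))$. If $\ln\sigma-\eta$ lies in the same cell as $\ln\sigma$, it runs the two-sample estimator with $\tau=\sigma e^{-\eta}$. Otherwise it returns a posterior sample.

\begin{thm}[Two samples]\label{thm:two}
Every two-sample estimator, with fixed or independently randomized $\tau$, is competitive.

(a) Simultaneously for all feature maps, the $h$-randomized estimator satisfies
\begin{equation}\label{eq:two}
\bar\Gamma\ \ge\ \frac{h}{\ln(2/h)}\Big[\Big(1-\frac h2\Big)\bar V-h\,D^*(\sigma_0)\Big].
\end{equation}

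(b) Fix $\sigma$ with $V(\sigma)>0$. Suppose that $D^*(\sigma)-D^*(\rho\sigma)\le\Lambda(1-\rho)D^*(\sigma)$ for all $0<\rho<1$, and put $L=8\big(\Lambda D^*(\sigma)/V(\sigma)\big)^2$. Take $\tau=(1-u)\sigma$, where $u\in[e^{-L},1)$ has density proportional to $u^{-2}$. Then $\Gamma(\sigma)\ge Le^{-L}V(\sigma)$.
\end{thm}

By part (a), one estimator improves on posterior sampling, on average, in every distortion whose variance share exceeds $2h$. These worst-case guarantees are numerically small, but the actual gain can be a large fraction of $V$ (Section~\ref{sec:examples}).

Iterating the move can recover the entire factor of two. Put $\sigma_j=(1-j/N)\sigma$ for $0\le j\le N$, and $Y^{(0)}=Y_\sigma$. For $j=0,\dots,N-1$, draw $X_j$ from the posterior of $X$ given $Y_{\sigma_j}=Y^{(j)}$, and set
\begin{equation}\label{eq:chain}
Z_j=\big(Y^{(j)}-F(X_j)\big)/\sigma_j,\qquad Y^{(j+1)}=F(X_j)+\sigma_{j+1}Z_j .
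\end{equation}
The \emph{$N$-sample estimator} is $\hat X_N=X_{N-1}$. It has perfect perceptual quality for every $N$.

\begin{thm}[Many samples]\label{thm:many}
Suppose that, for all $0<\tau\le\sigma$, both $B(\tau)$ and $|D^*(\tau)-(\tau/\sigma)^2D^*(\sigma)|$ are at most $\varepsilon D^*(\sigma)$. Then
\[
\|\phi(X)-\phi(\hat X_N)\|^2\le\Big[1+\big(N^{-1/2}+3N\sqrt\varepsilon\big)^2\Big]D^*(\sigma).
\]
\end{thm}

For small $\varepsilon$ and $N=\lceil\varepsilon^{-1/3}\rceil$, the factor is $1+O(\varepsilon^{1/3})$. This is a finite-noise, dimension-free counterpart of the 3\,dB theorem of \cite{Theis}, for any forward operator and feature map.

\subsection{The denoising setting}

By \eqref{eq:DP}, the DP function is known once $D^*$ and $P^*$ are. We now determine $P^*$ from the MMSE curve alone. Define
\begin{equation}\label{eq:A}
\mathcal A(\sigma)=\frac4\pi\int_0^{\pi/2}D^*(\sigma\sin\theta)\,d\theta,
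\qquad
P_{\mathcal A}=\sqrt{\big(\mathcal A(\sigma)-D^*(\sigma)\big)_+}\,.
\end{equation}
Thus $\mathcal A$ is the distortion that posterior sampling would have if the noise variance were multiplied by an arcsine-distributed random variable.

Our hypothesis is motivated by the observation that trained denoisers act by shrinkage in a basis adapted to the image \cite{Kad}. Let $\Theta$ be any latent random vector such that $Z$ is independent of $(X,\Theta)$. With $c=\EE[X|\Theta]$ and $\Sigma=\mathrm{Cov}(X|\Theta)$, the associated \emph{adaptive Wiener filter} is
\[
\ell_\tau=c+\Sigma(\Sigma+\tau^2I)^{-1}(Y_\tau-c).
\]

\begin{thm}[The arcsine law]\label{thm:arc}
In the denoising setting, let $0\le\varepsilon\le1$. Suppose that for some $\Theta$ and all $0<\tau\le\sigma$,
\begin{equation}\label{eq:wiener}
\|\ell_\tau-\EE[X|Y_\tau]\|^2\le\varepsilon D^*(\sigma),\qquad
\|\ell_\tau-\EE[X|Y_\tau,\Theta]\|^2\le\varepsilon D^*(\sigma).
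\end{equation}
Then, for every $N$, both $P^*$ and $\|\hat X_N-X^*\|$ lie within $\big(2N^{-1/2}+9N\sqrt\varepsilon\big)\sqrt{D^*(\sigma)}$ of $P_{\mathcal A}$. In particular,
\[
|P^*-P_{\mathcal A}|\le20\,\varepsilon^{1/6}\sqrt{D^*(\sigma)}.
\]
\end{thm}

So $D_\sigma(0)=\mathcal A(\sigma)+O(\varepsilon^{1/6})D^*(\sigma)$, and $\hat X_N$ nearly attains this value for an $N$ that does not depend on the dimension. Interpolating between $\hat X_N$ and $X^*$, as in \cite{FMM}, then nearly attains the whole DP curve. Neither the formula nor the estimator requires knowing $\Theta$.

Gaussian sources have $\varepsilon=0$. If $X$ is Gaussian given $\Theta$, the second condition in \eqref{eq:wiener} is automatic, and the first says that being told $\Theta$ barely lowers the MMSE. This covers high-dimensional Gaussian mixtures whose component is revealed by the noisy signal.

Without any structural hypothesis, the MMSE curve still forces a price.

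\begin{thm}[A lower bound from the slope]\label{thm:slope}
In the denoising setting, let $0\le\alpha<1$ and $r=2^{-1/(1-\alpha)}$. If $\tau^{-2\alpha}D^*(\tau)$ is non-increasing on an open interval containing $[\sigma,\sigma/r]$, then
\[
D_\sigma(0)\ge\big(1+(1-\alpha)^2r^2\big)D^*(\sigma).
\]
\end{thm}

Here $\alpha$ bounds the slope of output PSNR against input PSNR for the MMSE denoiser.

\section{A geometric perspective on the gain}\label{sec:geo}

Regard the error of the MMSE estimator as a function of the signal and the standardized noise,
\[
e_\sigma(x,z)=m_\sigma(F(x)+\sigma z)-\phi(x).
\]
Then $\sigma\mapsto e_\sigma$ is a curve in the Hilbert space of square-integrable functions of $(X,Z)$.

There are two natural ways to couple the levels $\tau<\sigma$. One obtains $Y_\sigma$ by adding independent noise to $Y_\tau$. The two posterior means are then at squared distance $D^*(\sigma)-D^*(\tau)$, and stepping down along this coupling reproduces posterior sampling. The other uses the same $Z$ at both levels, as our estimator does. The gain is the difference between the two squared distances:
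\begin{equation}\label{eq:G}
G(\tau,\sigma)=D^*(\sigma)-D^*(\tau)-\|e_\sigma-e_\tau\|^2=2\ip{e_\tau}{(I-T_{\tau/\sigma})e_\sigma}.
\end{equation}
Here $T_\rho$ is the Gaussian noise operator of Appendix~\ref{app:back}. The middle expression can be evaluated from MMSE estimators alone, without running a sampler.

The last expression has no evident sign. However, after division by $|\ln\sigma-\ln\tau|$ it becomes a mixture of positive semidefinite kernels in the two noise levels. This is the reason for the density $1/\eta$. The operator $I-T_\rho$ annihilates the bias, so the average of the kernel detects exactly the variance.

The arcsine law comes from an approximate conservation law along the chain \eqref{eq:chain}. It gives $X^*\approx\Psi(\hat X_N)$, where
\begin{equation}\label{eq:Psi}
\Psi=\frac2\pi\int_0^{\pi/2}K_{\sigma\sin\theta}\,d\theta .
\end{equation}
In denoising, $\Psi$ is the gradient of a convex function, and hence an optimal transport map. One relation therefore both computes the distortion of $\hat X_N$ and certifies that it is nearly optimal.

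\section{Illustration}\label{sec:examples}

\paragraph{Linear Gaussian models}
Let $X\sim\mathcal N(0,\Sigma)$, $F(x)=Hx$ and $\phi(x)=x$. Put $M_\sigma=\Sigma H^T(H\Sigma H^T+\sigma^2I)^{-1}$. Then $V=\sigma^2\,\mathrm{Tr}\{M_\sigma M_\sigma^T\}$, and \eqref{eq:G} gives
\[
G(\sigma/2,\sigma)=\tfrac12\sigma^2\,\mathrm{Tr}\{M_{\sigma/2}M_\sigma^T\}\ge V/2 .
\]
Halving the residual once thus saves at least half of the variance.

\paragraph{Power laws}
Suppose that \eqref{eq:wiener} holds with small $\varepsilon$, and that $D^*(\tau)/D^*(\sigma)$ is uniformly close to $(\tau/\sigma)^{2\alpha}$ on $(0,\sigma]$. Theorem~\ref{thm:arc} gives
\[
\frac{D_\sigma(0)}{D^*(\sigma)}\approx\frac4\pi\int_0^{\pi/2}\sin^{2\alpha}\theta\,d\theta .
\]
The right side equals $2$, $4/\pi$ and $1$ for $\alpha=0$, $\frac12$ and $1$. A slope near $\frac12$ has been reported for denoisers of natural images \cite{Mohan}. If such images satisfy these hypotheses, which we have not tested, then perfect perceptual quality costs about $1.05$\,dB.

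\paragraph{A rare spike}
Let $X$ take the values $A$ and $0$ with odds $e^{-A^2/2}$, and let $A\to\infty$. The spike becomes detectable abruptly at $\sigma=1$. At that level $V/D^*\ge\frac12-o(1)$, while the optimal gain is only $O(A^{-1}\ln A)D^*$. On the range $[e^{-1/2},e^{1/2}]$, the share $v$ is at least of order $1/A$, and $g_\opt=O(A^{-2}\ln A)$. Appendix~\ref{app:sharp} proves these claims, which show that the lower bound in \eqref{eq:main} is tight up to logarithmic factors.

\section{Conclusion}

We showed that the variance of the MMSE estimator decides whether posterior sampling can be improved upon in Gaussian noise, and that a second posterior sample suffices to improve on it. For denoising, we obtained the DP function from the MMSE curve whenever the denoiser is close to an adaptive Wiener filter. Our estimators assume exact posterior samplers at the noise levels they visit. We conjecture, but have not proved, that $D_\sigma(0)\ge\mathcal A(\sigma)$ for every source in the denoising setting.

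\begin{thebibliography}{99}\small
\bibitem{BB} E.~Beyler and F.~Bach. Optimal denoising in score-based generative models: The role of data regularity. \emph{JMLR}, 26, 2025.
\bibitem{BM} Y.~Blau and T.~Michaeli. The perception-distortion tradeoff. In \emph{CVPR}, 2018.
\bibitem{survey} G.~Daras et al. A survey on diffusion models for inverse problems. arXiv:2410.00083, 2024.
\bibitem{DDM} V.~De Bortoli, A.~Galashov, J.~S.~Guntupalli, G.~Zhou, K.~Murphy, A.~Gretton, and A.~Doucet. Distributional diffusion models with scoring rules. In \emph{ICML}, 2025.
\bibitem{FMM} D.~Freirich, T.~Michaeli, and R.~Meir. A theory of the distortion-perception tradeoff in Wasserstein space. In \emph{NeurIPS}, 2021. arXiv:2107.02555.
\bibitem{FWM} D.~Freirich, N.~Weinberger, and R.~Meir. Characterization of the distortion-perception tradeoff for finite channels with arbitrary metrics. arXiv:2402.02265, 2024.
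\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{Kad} Z.~Kadkhodaie, F.~Guth, E.~P.~Simoncelli, and S.~Mallat. Generalization in diffusion models arises from geometry-adaptive harmonic representations. In \emph{ICLR}, 2024.
\bibitem{Mohan} S.~Mohan, Z.~Kadkhodaie, E.~P.~Simoncelli, and C.~Fernandez-Granda. Robust and interpretable blind image denoising via bias-free convolutional neural networks. In \emph{ICLR}, 2020.
\bibitem{Oh} G.~Ohayon, T.~Adrai, M.~Elad, and T.~Michaeli. Reasons for the superiority of stochastic estimators over deterministic ones: Robustness, consistency and perceptual quality. In \emph{ICML}, 2023.
\bibitem{PMRF} G.~Ohayon, T.~Michaeli, and M.~Elad. Posterior-mean rectified flow: Towards minimum MSE photo-realistic image restoration. In \emph{ICLR}, 2025.
\bibitem{DDIM} J.~Song, C.~Meng, and S.~Ermon. Denoising diffusion implicit models. In \emph{ICLR}, 2021.
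\bibitem{Theis} L.~Theis, T.~Salimans, M.~D.~Hoffman, and F.~Mentzer. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.
\bibitem{Wang} Y.~Wang, S.~Bi, Y.-J.~A.~Zhang, and X.~Yuan. Traversing distortion-perception tradeoff using a single score-based generative model. In \emph{CVPR}, 2025.
\bibitem{LPIPS} R.~Zhang, P.~Isola, A.~A.~Efros, E.~Shechtman, and O.~Wang. The unreasonable effectiveness of deep features as a perceptual metric. In \emph{CVPR}, 2018.
\bibitem{Zil} N.~Zilberstein, M.~Mardani, and S.~Segarra. Flow map denoisers: Traversing the distortion-perception plane for inverse problems. arXiv:2606.19802, 2026.
\end{thebibliography}

\appendix

\section{Background}\label{app:back}

We use the Hermite expansion in the noise variable \cite{Janson}. Every square-integrable, Hilbert-valued function $f(X,Z)$ is an orthogonal sum $f=\sum_{k\ge0}f^{(k)}$, where $f^{(k)}(x,\cdot)$ is a combination of Hermite polynomials of total degree $k$. Throughout, $W$ is a standard Gaussian vector independent of everything else. For $0\le\rho\le1$, Mehler's formula states that
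\[
T_\rho f(x,z):=\EE f\big(x,\rho z+\sqrt{1-\rho^2}\,W\big)=\sum_{k\ge0}\rho^kf^{(k)}(x,z).
\]
Since $e_\sigma^{(0)}=K_\sigma-\phi$, we have
\[
D^*(\sigma)=\|e_\sigma\|^2,\qquad B(\sigma)=\|e_\sigma^{(0)}\|^2,\qquad V(\sigma)=\sum_{k\ge1}\|e_\sigma^{(k)}\|^2 .
\]
We also put $\mathcal E(\sigma)=\sum_kk\|e_\sigma^{(k)}\|^2$. Bayes' formula defines the posteriors for all $(\sigma,y)$ and shows that they are jointly measurable.

\section{Proof of main results}\label{app:proofs}

We begin with three lemmas. We then prove Theorem~\ref{thm:two} and deduce Theorem~\ref{thm:main}. The remaining theorems follow.

\subsection{Relations between two noise levels}

\begin{lem}\label{lem:rel}
Let $0<\tau\le\sigma$ and $\rho=\tau/\sigma$. Then
\begin{align}
\ip{e_\tau}{T_\rho e_\sigma}&=D^*(\tau),\label{eq:r1}\\
\sum_k(1-\rho^{2k})\|e_\sigma^{(k)}\|^2+\|T_\rho e_\sigma-e_\tau\|^2&=D^*(\sigma)-D^*(\tau),\label{eq:r2}\\
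\|e_\sigma-e_\tau\|^2&\le2\big(D^*(\sigma)-D^*(\tau)\big).\label{eq:r3}
\end{align}
\end{lem}

\begin{proof}
With $Z'=\rho Z+\sqrt{1-\rho^2}\,W$, we have $F(X)+\sigma Z'=Y_\tau+\sqrt{\sigma^2-\tau^2}\,W$. Hence $e_\sigma(X,Z')-e_\tau(X,Z)$ is a function of $(Y_\tau,W)$, and so it is orthogonal to $e_\tau(X,Z)$. This is \eqref{eq:r1}.

It follows that $\|T_\rho e_\sigma-e_\tau\|^2=\|T_\rho e_\sigma\|^2-D^*(\tau)$, which is \eqref{eq:r2}. Finally,
\[
\|e_\sigma-e_\tau\|^2\le2\|(I-T_\rho)e_\sigma\|^2+2\|T_\rho e_\sigma-e_\tau\|^2,
\]
and $(1-\rho^k)^2\le1-\rho^{2k}$, so \eqref{eq:r2} gives \eqref{eq:r3}.
\end{proof}

\begin{lem}\label{lem:gain}
The two-sample estimator has perfect perceptual quality. Its gain is given by \eqref{eq:G}, and $|G(\tau,\sigma)|\le D^*(\sigma)-D^*(\tau)$.
\end{lem}

\begin{proof}
The pair $(X',Y_\sigma)$ has the law of $(X,Y_\sigma)$. So, with $Z'=(Y_\sigma-F(X'))/\sigma$, the pair $(X',Z')$ has the law of $(X,Z)$. Thus $Y'=F(X')+\tau Z'$ has the law of $Y_\tau$, and $\hat X\sim p_X$. Now write
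\[
\phi(X)-\phi(\hat X)=[\phi(X)-m_\sigma(Y_\sigma)]+(e_\sigma-e_\tau)(X',Z')+[m_\tau(Y')-\phi(\hat X)].
\]
The first term has mean zero given $(Y_\sigma,X',\hat X)$, and the last has mean zero given $(X,Y_\sigma,X')$. The three terms are therefore orthogonal, and the distortion is $D^*(\sigma)+\|e_\sigma-e_\tau\|^2+D^*(\tau)$. This gives the first expression in \eqref{eq:G}. Expanding the square and using \eqref{eq:r1} gives the second. The bound on $|G|$ follows from \eqref{eq:r3}.
\end{proof}

In the same way, by induction, each pair $(X_j,Z_j)$ in \eqref{eq:chain} has the law of $(X,Z)$.

\begin{lem}\label{lem:cert}
In the denoising setting, let $\psi=\int K_\tau\,\nu(d\tau)$ for a probability measure $\nu$ on $(0,\infty)$. Let $\tilde X\sim p_X$ be coupled with $X^*$ in any way. Then
\[
P^*\ge\|X-\psi(X)\|-\|X^*-\psi(\tilde X)\|.
\]
\end{lem}

\begin{proof}
We have $m_\tau=\nabla f$, where
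\[
f(y)=\tau^2\ln\int\exp\big((x\cdot y-|x|^2/2)/\tau^2\big)\,p_X(dx).
\]
This function is convex, and it lies between an affine function and $|y|^2/2$. Let $X'\sim p_X$ be coupled with $\tilde X$ in any way. By convexity,
\[
f(X'+\tau W)-f(\tilde X+\tau W)\ge m_\tau(\tilde X+\tau W)\cdot(X'-\tilde X).
\]
The left side has mean zero, so $\ip{K_\tau(\tilde X)}{X'-\tilde X}\le0$. Since $\|K_\tau(X)\|\le\|X\|$, we may integrate over $\tau$. Using $\|X'\|=\|\tilde X\|$, we obtain
\[
\|X'-\psi(\tilde X)\|\ge\|\tilde X-\psi(\tilde X)\|=\|X-\psi(X)\|.
\]
Now draw $X'$ given $X^*$ from an optimal plan, so that $\|X'-X^*\|=P^*$, and apply the triangle inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

By Lemma~\ref{lem:gain}, the distortion is $2D^*(\sigma)-G\le3D^*(\sigma)$ for every feature map and every $\tau$. Hence the estimators are competitive.

\paragraph{Part (a)}
In this part we index all quantities by the logarithm of the noise level. Let $J$ be a cell, and let $\Delta_J$ be the increase of $D^*$ between its endpoints. For $a,b\in J$, put
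\[
G(a,b)=2\ip{e_a}{(I-T_{\exp(-|a-b|)})e_b}.
\]
This function is symmetric, and for $a<b$ it is the gain of a step from $b$ to $a$.

Let $e_a^{>\lambda}=\sum_{k>\lambda}e_a^{(k)}$. Since $(1-e^{-k\eta})/\eta=\int_0^ke^{-\lambda\eta}d\lambda$, for $a\ne b$ we have
\begin{equation}\label{eq:kernel}
\frac{G(a,b)}{2|a-b|}=\int_0^\infty e^{-\lambda|a-b|}\ip{e_a^{>\lambda}}{e_b^{>\lambda}}\,d\lambda .
\end{equation}
We check that the integrand is absolutely integrable in $(a,b,\lambda)$. It is bounded in absolute value by $\frac12(\|e_a^{>\lambda}\|^2+\|e_b^{>\lambda}\|^2)$, and $\int_0^\infty\|e_a^{>\lambda}\|^2d\lambda=\mathcal E(a)$. By \eqref{eq:r2}, $D^*$ is non-decreasing, and Fatou's lemma gives $2\mathcal E(a)\le(D^*)'(a)$ wherever the derivative exists. Hence $\int_J\mathcal E\le\Delta_J/2<\infty$.

For each $\lambda>0$, the integral over $J^2$ is nonnegative. Indeed, $e^{-\lambda|t|}$ is the Fourier transform of a Cauchy law $C_\lambda$, so
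\[
\iint_{J^2}e^{-\lambda|a-b|}\ip{e_a^{>\lambda}}{e_b^{>\lambda}}\,da\,db
=\int\Big\|\int_Je^{i\omega a}e_a^{>\lambda}\,da\Big\|^2C_\lambda(d\omega)\ge0 .
\]
We may therefore integrate \eqref{eq:kernel} over $J^2$ and discard the range $\lambda\ge1$. For $\lambda<1$ we have $e_a^{>\lambda}=e_a^{>0}$. This gives
\[
\iint_{a<b}\frac{G(a,b)}{b-a}\,da\,db\ge\iint_{J^2}\frac{1-e^{-|a-b|}}{|a-b|}\,\ip{e_a^{>0}}{e_b^{>0}}\,da\,db .
\]
The fraction on the right lies in $[1-h/2,1]$. Also, by \eqref{eq:r3},
\[
\ip{e_a^{>0}}{e_b^{>0}}=\frac{V(a)+V(b)-\|e_a^{>0}-e_b^{>0}\|^2}{2}\ge\frac{V(a)+V(b)}2-|D^*(a)-D^*(b)| .
\]
For $0<\eta<h$, monotonicity of $D^*$ implies
\begin{equation}\label{eq:mono}
\int_{\{b:\ b,\,b-\eta\in J\}}\big(D^*(b)-D^*(b-\eta)\big)\,db\le\min(\eta,h-\eta)\,\Delta_J .
\end{equation}
Thus $\iint_{J^2}|D^*(a)-D^*(b)|\le h^2\Delta_J/2$, and
\[
\iint_{a<b}\frac{G(a,b)}{b-a}\,da\,db\ge\Big(1-\frac h2\Big)h\int_JV-\frac{h^2}2\Delta_J .
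\]
By Lemma~\ref{lem:gain} and \eqref{eq:mono}, the strip $0<b-a<h^2/2$ contributes at most $h^2\Delta_J/2$ to the left side. The rest of the left side is exactly $\ln(2/h)\int_J\Gamma$, where $\Gamma$ is the gain of the $h$-randomized estimator. Hence
\[
\ln(2/h)\int_J\Gamma\ge\Big(1-\frac h2\Big)h\int_JV-h^2\Delta_J .
\]
Summing over the cells and using $\sum_J\Delta_J\le D^*(\sigma_0)$ proves \eqref{eq:two}.

\paragraph{Part (b)}
Write $D^*,V,\mathcal E$ for the values at $\sigma$, and put $R(u)=\|(I-T_{1-u})e_\sigma\|$. Dividing \eqref{eq:r2} by $1-\rho$ and letting $\rho\uparrow1$ gives $2\mathcal E\le\Lambda D^*$. Since $1-(1-u)^k\le\min(ku,1)$,
\[
\int_0^1\frac{R(u)^2}{u^2}\,du\le\sum_k2k\|e_\sigma^{(k)}\|^2\le\Lambda D^* .
\]
For $\tau=(1-u)\sigma$, equations \eqref{eq:G} and \eqref{eq:r3} give
\[
\tfrac12G=\ip{e_\sigma}{(I-T_{1-u})e_\sigma}-\ip{e_\sigma-e_\tau}{(I-T_{1-u})e_\sigma}\ge uV-\sqrt{2\Lambda uD^*}\,R(u).
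\]
By the Cauchy--Schwarz inequality and the choice of $L$,
\[
\int_{e^{-L}}^1\frac{G}{2u^2}\,du\ge LV-\sqrt{2L}\,\Lambda D^*=\frac{LV}2 .
\]
The normalizing constant of the density is $e^L-1$, so $\Gamma\ge Le^{-L}V$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:sharp}

\paragraph{Lower bound}
For $v>0$, take $h=1/\lceil3/v\rceil\in[v/4,v/3]$ in \eqref{eq:two}. Then $(1-h/2)v-h\ge v/2$ and $h/\ln(2/h)\ge v/(4\ln(8/v))$. For $v=0$, use posterior sampling.

\paragraph{Upper bounds}
Fix $\sigma$, write $m=m_\sigma(Y_\sigma)$, and let $\hat X$ be competitive. We apply competitiveness to the feature map $\psi=K_\sigma$. Put $\psi^*=\EE[\psi(X)|Y_\sigma]$ and $d=\|\psi(X)-\psi^*\|^2$. By orthogonality,
\[
V=\|\psi(X)-m\|^2=d+\|\psi^*-m\|^2 .
\]
By \eqref{eq:orth} for $\psi$, we have $\|\psi(\hat X)-\psi^*\|^2\le2d$. Therefore
\[
\|\psi(\hat X)-m\|\le\sqrt{2d}+\sqrt{V-d}\le\sqrt{3V}.
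\]
Since $\hat X\sim p_X$, we have $\|\phi(\hat X)-\psi(\hat X)\|=\sqrt B$. Hence
\begin{equation}\label{eq:conv}
\|\phi(\hat X)-m\|\ge\sqrt B-\sqrt{\kappa V}
\end{equation}
with $\kappa=3$. In the denoising setting, apply Lemma~\ref{lem:cert} with $\psi=K_\sigma$ and $\tilde X=X$. It gives \eqref{eq:conv} with $\kappa=1$ for every estimator with perfect perceptual quality.

By \eqref{eq:orth}, $\Gamma=B+V-\|\phi(\hat X)-m\|^2$. If $B\ge\kappa V$, then \eqref{eq:conv} gives $\Gamma\le2\sqrt{\kappa BV}$. Otherwise $\Gamma\le D^*\le\sqrt{(\kappa+1)VD^*}$. In both cases $\Gamma\le2\sqrt{\kappa VD^*}$. Monotonicity of $D^*$ and Jensen's inequality now give $\bar\Gamma\le2\sqrt{\kappa v}\,D^*(\sigma_0)$.

\paragraph{The exponent $1/2$}
Consider denoising of $X\sim\mathcal N(0,\lambda)$, and put $a=\lambda/(\lambda+\sigma^2)$, so that $V=aD^*$. The estimator $\hat X=\sqrt a\,Y_\sigma$ has law $p_X$, and its correlation with $X$ is $\sqrt a$. As quadratic forms in the feature map, its distortion and the MMSE are both diagonal in the Hermite basis of $p_X$. Their eigenvalues are $2(1-a^{k/2})$ and $1-a^k$, so $\hat X$ is competitive. Its gain in squared error is
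\[
2\lambda(\sqrt a-a)=\frac{2\sqrt{VD^*}}{1+\sqrt a}.
\]
As $\lambda\to0$ with $\sigma_0$ fixed, $v$ is of order $\lambda$, while $g$ and $g_\opt$ are of order $\sqrt\lambda$.

\paragraph{The exponent $2$}
Take the spike of Section~\ref{sec:examples} and $\sigma_0=e^{1/2}$. Let $p=\Pr(X=A)$ and $q=\Pr(X=A|Y_\sigma)$, and let $\EE_1$ denote expectation given $X=A$. On that event the posterior log-odds are
\[
\xi=\ln\frac q{1-q}=\frac{A^2}2(\sigma^{-2}-1)+\frac{AZ}\sigma .
\]
We have $D^*=pA^2\,\EE_1[1-q]$ and $V\ge pA^2\,\mathrm{Var}(q\mid X=A)$. As $A\to\infty$, it follows that $D^*(\sigma_0)\sim pA^2$ and $D^*(1)\sim pA^2/2$. For $\sigma=e^{u/A}$ we have $\xi/A\to Z-u$, so
\[
\mathrm{Var}(q\mid X=A)\to\Pr(Z>u)\Pr(Z<u).
\]
Thus $V(1)/D^*(1)\ge\frac12-o(1)$. Integrating over $|u|\le1$ gives $v\ge c_0/A$ for a constant $c_0>0$ and all large $A$.

An estimator with perfect perceptual quality is described by $\hat q=\Pr(\hat X=A|Y_\sigma)$, with $\EE\hat q=\EE q=p$. For $t=A^{-2}$, its gain is
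\[
\Gamma=2A^2\,\EE[q(\hat q-q)]=2A^2\,\EE[(q-t)(\hat q-q)].
\]
The last integrand is at most $q(1-q)$ if $q>t$, and at most $tq$ otherwise. Hence
\[
\Gamma\le2pA^2\big(t+\EE_1w(\xi)\big),\qquad w(\xi)=(1-q)1_{\{q>t\}},\qquad\int_\R w=2\ln A .
\]
At $\sigma=1$ the conditional density of $\xi$ is at most $1/A$, so $\Gamma=O(A^{-1}\ln A)D^*(1)$.

For the average, fix $Z$ with $|Z|\le A/4$. Then $\partial\xi/\partial\ln\sigma\le-A^2/5$ throughout the range, so the average of $w(\xi)$ is at most $10A^{-2}\ln A$. The event $|Z|>A/4$ has probability at most $16/A^2$. Therefore $g\le g_\opt=O(A^{-2}\ln A)$. The lower bound in \eqref{eq:main} now forces $v\to0$. Since $v\ge c_0/A$ and $x^2\ln(8/x)$ increases on $(0,1]$, we conclude that $g_\opt=O(v^2\ln(8/v))$. \qed

\subsection{Proof of Theorem \ref{thm:many}}

Write $D=D^*(\sigma)$. For $0<s\le\sigma$ and $0<\rho<1$, equation \eqref{eq:r2} gives
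\[
\tfrac12\|e_{\rho s}-\rho e_s\|^2\le\|e_{\rho s}-T_\rho e_s\|^2+\|(T_\rho-\rho I)e_s\|^2
=\sum_k\big[\rho^{2k}+(\rho-\rho^k)^2\big]\|e_s^{(k)}\|^2-D^*(\rho s).
\]
The bracket is at most $\rho^2$ for $k\ge1$, and equals $\rho^2+2(1-\rho)$ for $k=0$. So the right side is at most
\[
\rho^2D^*(s)-D^*(\rho s)+2(1-\rho)B(s)\le\big(\rho^2+1+2(1-\rho)\big)\varepsilon D\le3\varepsilon D .
\]
Set $e_0=0$ and $\rho_j=\sigma_{j+1}/\sigma_j$, so that $1-\rho_j=1/(N-j)$. Telescoping along \eqref{eq:chain} gives
\[
\phi(\hat X_N)-m_\sigma(Y_\sigma)=\sum_{j=0}^{N-1}(e_{\sigma_{j+1}}-\rho_je_{\sigma_j})(X_j,Z_j)-\sum_{j=0}^{N-1}\frac{e_{\sigma_j}(X_j,Z_j)}{N-j}.
\]
The last term of the first sum vanishes, so that sum has norm at most $(N-1)\sqrt{6\varepsilon D}$. Each term of the second sum has mean zero given $Y^{(j)}$ and all earlier draws. These terms are therefore orthogonal, and the squared norm of their sum is
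\[
\sum_j\frac{D^*(\sigma_j)}{(N-j)^2}\le\frac DN+2\varepsilon D .
\]
Hence $\|\phi(\hat X_N)-m_\sigma(Y_\sigma)\|\le(N^{-1/2}+3N\sqrt\varepsilon)\sqrt D$, and \eqref{eq:orth} completes the proof. \qed

\subsection{The denoising setting}

\begin{proof}[Proof of Theorem~\ref{thm:arc}]
Write $D=D^*(\sigma)$, $\delta=\varepsilon D$, $m_\tau^\Theta=\EE[X|Y_\tau,\Theta]$ and $D_\lin(\tau)=\|X-\ell_\tau\|^2$. By orthogonality,
\[
D_\lin(\tau)-D^*(\tau)=\|\ell_\tau-m_\tau^\Theta\|^2-\|m_\tau(Y_\tau)-m_\tau^\Theta\|^2 .
\]
So \eqref{eq:wiener} gives
\begin{equation}\label{eq:Dlin}
-4\delta\le D_\lin(\tau)-D^*(\tau)\le\delta\qquad(0<\tau\le\sigma).
\end{equation}
We will use the elementary integral
\begin{equation}\label{eq:int}
\frac2\pi\int_0^{\pi/2}\frac{d\theta}{a\cos^2\theta+b\sin^2\theta}=\frac1{\sqrt{ab}}\qquad(a,b>0).
\end{equation}

\emph{Step 1: the conserved quantity.} For $0\le\tau\le\sigma$, put $s_\theta^2=\tau^2\cos^2\theta+\sigma^2\sin^2\theta$ and
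\[
H_\tau(y)=\frac2\pi\int_0^{\pi/2}\EE\,m_{s_\theta}\Big(y+\sqrt{s_\theta^2-\tau^2}\,W\Big)\,d\theta .
\]
Then $H_\sigma=m_\sigma$, and $H_0=\Psi$ is given by \eqref{eq:Psi}. Replace each denoiser in $H_\tau(Y_\tau)$ by the adaptive Wiener filter of the same level. By \eqref{eq:int}, the result is
\[
U_\tau=c+\Sigma(\Sigma+\sigma^2I)^{-1/2}(\Sigma+\tau^2I)^{-1/2}(Y_\tau-c),
\]
where $Y_0=X$ and the matrix is taken to vanish on $\ker\Sigma$. The pair $(\Theta,Y_\tau+\sqrt{s^2-\tau^2}\,W)$ has the law of $(\Theta,Y_s)$. So \eqref{eq:wiener} and Jensen's inequality give
\begin{equation}\label{eq:HU}
\|H_\tau(Y_\tau)-U_\tau\|\le\sqrt\delta\qquad(0\le\tau\le\sigma).
\end{equation}

\emph{Step 2: its increments.} Condition on $\Theta$ and work in an eigenbasis of $\Sigma$. Directions in $\ker\Sigma$ contribute nothing. In a direction with eigenvalue $\lambda>0$, write $\sqrt\lambda\,x$ and $z$ for the coordinates of $X-c$ and $Z$. Put
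\[
\beta_\tau=\arctan(\tau/\sqrt\lambda),\qquad w_\tau=x\cos\beta_\tau+z\sin\beta_\tau,\qquad w_\tau^\perp=x\sin\beta_\tau-z\cos\beta_\tau .
\]
Given $\Theta$, both $w_\tau$ and $w_\tau^\perp$ have second moment one. The coordinate of $U_\tau-c$ is $\sqrt\lambda\cos\beta_\sigma\,w_\tau$, and that of $X-\ell_\tau$ is $\sqrt\lambda\sin\beta_\tau\,w_\tau^\perp$.

Let $\omega_j=\beta_{\sigma_j}-\beta_{\sigma_{j+1}}\in[0,\beta_{\sigma_j}]$. Then $w_{\sigma_{j+1}}=w_{\sigma_j}\cos\omega_j+w_{\sigma_j}^\perp\sin\omega_j$. Consequently
\begin{equation}\label{eq:inc}
U_{\sigma_{j+1}}-U_{\sigma_j}=d_j+S_j(X-m_{\sigma_j}^\Theta)+S_j(m_{\sigma_j}^\Theta-\ell_{\sigma_j}).
\end{equation}
Here $d_j$ has coordinates $\sqrt\lambda\cos\beta_\sigma(\cos\omega_j-1)w_{\sigma_j}$. The matrix $S_j$ is a function of $\Sigma$, with eigenvalues $\cos\beta_\sigma\sin\omega_j/\sin\beta_{\sigma_j}\in[0,1]$. In particular, the last term of \eqref{eq:inc} has norm at most $\sqrt\delta$.

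We have $\omega_j\le\sigma/(N\sqrt\lambda)$. Also $\EE\sum\sigma^2\cos^2\beta_\sigma=D_\lin(\sigma)$, where the sum runs over the positive eigenvalues. Hence
\[
\EE\sum\lambda\cos^2\beta_\sigma\,\omega_j^2\le D_\lin(\sigma)/N^2 .
\]
Since $S_jm_{\sigma_j}^\Theta$ is the conditional mean of $S_jX$ given $(Y_{\sigma_j},\Theta)$, it follows that
\[
\|S_j(X-m_{\sigma_j}^\Theta)\|\le\|S_j(X-\ell_{\sigma_j})\|\le\sqrt{D_\lin(\sigma)}/N .
\]
Next, $d\beta_\tau/d\ln\tau=\sin\beta_\tau\cos\beta_\tau\le\frac12$. So $\omega_j\le\frac12\ln(\sigma_j/\sigma_{j+1})$ for $j\le N-2$, while $\omega_{N-1}\le\pi/2$. Using $1-\cos\omega\le\omega^2/2$, we get
\[
\sum_j\|d_j\|\le\frac{\ln N+\pi}{4N}\sqrt{D_\lin(\sigma)}\le\sqrt{D_\lin(\sigma)/N}.
\]

\emph{Step 3: summing along the chain.} For the analysis, draw $X_j$ in \eqref{eq:chain} as part of a pair $(\Theta_j,X_j)$ from the posterior of $(\Theta,X)$. This does not change the law of the chain, and each $(\Theta_j,X_j,Z_j)$ has the law of $(\Theta,X,Z)$. Since $Y^{(N)}=\hat X_N$,
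\[
\Psi(\hat X_N)-X^*=\sum_{j=0}^{N-1}\big[H_{\sigma_{j+1}}(X_j+\sigma_{j+1}Z_j)-H_{\sigma_j}(X_j+\sigma_jZ_j)\big].
\]
By \eqref{eq:HU}, the $j$th bracket is within $2\sqrt\delta$ of \eqref{eq:inc} evaluated at $(\Theta_j,X_j,Z_j)$. The middle term of \eqref{eq:inc} then has mean zero given $Y^{(j)}$, $\Theta_j$ and all earlier draws. These $N$ middle terms are orthogonal, so their sum has norm at most $\sqrt{D_\lin(\sigma)/N}$. Collecting the bounds and using \eqref{eq:Dlin},
\begin{equation}\label{eq:cons}
\zeta:=\|\Psi(\hat X_N)-X^*\|\le2\sqrt{D_\lin(\sigma)/N}+3N\sqrt\delta\le2\sqrt{D/N}+5N\sqrt\delta .
\end{equation}

\emph{Step 4: the value.} Let $R=\|X-\Psi(X)\|$. Lemma~\ref{lem:cert} with $\tilde X=\hat X_N$ and the triangle inequality give
\[
R-\zeta\le P^*\le\|\hat X_N-X^*\|\le R+\zeta .
\]
By \eqref{eq:HU}, $R$ is within $\sqrt\delta$ of $\|X-U_0\|$. By \eqref{eq:int},
\[
\|X-U_0\|^2=\EE\sum\big[2\lambda(1-\cos\beta_\sigma)-\lambda\sin^2\beta_\sigma\big]
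=\frac4\pi\int_0^{\pi/2}D_\lin(\sigma\sin\theta)\,d\theta-D_\lin(\sigma).
\]
By \eqref{eq:Dlin}, this is within $9\delta$ of $\mathcal A(\sigma)-D$. Hence $|R-P_{\mathcal A}|\le4\sqrt\delta$. Together with \eqref{eq:cons}, this proves the first claim. For the second, take $N=\lceil\varepsilon^{-1/3}\rceil\le2\varepsilon^{-1/3}$ if $\varepsilon>0$, and let $N\to\infty$ if $\varepsilon=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slope}]
Write $D=D^*(\sigma)$, which we may assume positive, and put $s=\sigma/r$. For $\tau\in\{\sigma,s\}$ and $\rho<1$ close to $1$, equation \eqref{eq:r2} and the hypothesis give
\[
(1-\rho^2)V(\tau)\le(1-\rho^{2\alpha})D^*(\tau).
\]
Hence $V(\tau)\le\alpha D^*(\tau)$. Also $D^*(s)\le r^{-2\alpha}D=D/(4r^2)$. By \eqref{eq:r1},
\[
\ip{e_\sigma^{(0)}}{e_s^{(0)}}=D-\sum_{k\ge1}r^k\ip{e_\sigma^{(k)}}{e_s^{(k)}}\ge D-r\sqrt{V(\sigma)V(s)}\ge\Big(1-\frac\alpha2\Big)D .
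\]
Therefore
\[
\|X^*-K_s(X)\|^2=\|e_\sigma-e_s^{(0)}\|^2\le B(s)-(1-\alpha)D .
\]
Apply Lemma~\ref{lem:cert} with $\psi=K_s$ and $\tilde X=X$. Since $B(s)\le D/(4r^2)$,
\[
P^*\ge\sqrt{B(s)}-\sqrt{B(s)-(1-\alpha)D}\ge\frac{(1-\alpha)D}{2\sqrt{B(s)}}\ge(1-\alpha)r\sqrt D .
\]
The claim follows from \eqref{eq:DP}.
\end{proof}

\end{document}
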